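# How Much Does an Optimal Wasserstein Encoder Forget?

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed Lipschitz decoder, the objective behind the Sinkhorn autoencoder selects an encoder by optimal transport. We ask how accurately an input in $\mathbb R^n$ can be recovered from its $k$-dimensional code, where $k<n$. The answer depends on the activation function. For a random decoder with a smooth activation, the recovery error stays bounded away from zero as the width $N$ grows. For a random ReLU decoder it is $N^{-k/(2n)}$ up to logarithms, although the decoder's Lipschitz constant stays bounded and its own reconstructions do not become exact. Among encoders within $\varepsilon$ of the optimum, the largest recovery error is $N^{-k/(2n)}+\varepsilon^{k/(3n+k)}$, again up to logarithms. These two-sided bounds hold simultaneously for all data distributions on the unit ball with a given density bound, and they cover Gaussian and hyperspherical priors. The main tool is a new estimate for the oscillation of the gradient of an arbitrary Lipschitz convex function along a rough surface of any codimension.

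## 1 INTRODUCTION

An autoencoder passes its input through a latent space of low dimension. The usual motivation is that the code will keep a few features of the input and discard the rest. For a linear decoder and the quadratic cost this is what happens: the optimal code depends only on the projection of the input onto the range of the decoder.

Wasserstein autoencoders (Tolstikhin et al., 2018) also ask the code to follow a prior. Patrini et al. (2019) showed that this constraint can be replaced exactly by a Wasserstein penalty in latent space, weighted by the Lipschitz constant of the decoder. They also showed that deterministic neural encoders approach the optimal value. Their theorem needs no smoothness, so it applies to ReLU decoders. It identifies the value of the encoder problem. We ask what the solutions of that problem discard.

First, we show that for a wide random ReLU decoder the optimal encoder discards almost nothing, and we find the exact exponent of the recovery error. This remains true when the decoder is a fixed smooth network plus an arbitrarily small fixed multiple of a random ReLU network.

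Second, every nearly optimal encoder has the same property. We find the exact exponent relating the optimization error to the largest possible recovery error.

Third, the effect disappears when ReLU is replaced by tanh, softplus or GELU.

The proofs concern transport from a density in $\mathbb R^n$ onto a rough $k$-dimensional surface. For $C^2$ surfaces, the fibres of the optimal map have dimension $n-k$ (McCann and Pass, 2020). For sufficiently irregular targets, such as Brownian paths, the map is injective almost everywhere (Gigli, 2011; Beiglböck et al., 2025). Networks of growing width move from the first regime towards the second, and we determine the rate at which their fibres shrink.

## 2 PRINCIPLES OF OPTIMAL ENCODING

### 2.1 OPTIMAL TRANSPORT

Fix $1\le k<n$. Let $\mathcal P_\beta$ be the set of distributions $P_X$ on the unit ball of $\mathbb R^n$ with density at most $\beta$. The latent space $\mathcal Z\subset\mathbb R^{k'}$ and the prior $P_Z$ are one of the following:

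- $\mathcal Z=\mathbb R^k$ and $k'=k$, with prior density at most $Ce^{-|z|^2/C}$;
- $\mathcal Z=\mathbb S^k$ and $k'=k+1$, with bounded prior density.

All distances are Euclidean. For a Lipschitz decoder $G$, put $P_G=G_\#P_Z$ and $W=W_2(P_X,P_G)$.

We use two standard facts (Brenier, 1991; Villani, 2009). The optimal coupling of $P_X$ and $P_G$ is unique and is given by a map $T$. There is also a convex $1$-Lipschitz function $\psi$ on $\mathbb R^n$ such that every coupling $(X,Y)$ of these distributions satisfies
$$
\mathbb E|X-Y|^2=W^2+2\,\mathbb E\Delta(X,Y),\qquad \Delta(x,y)=\psi(y)+\psi^*(x)-\langle x,y\rangle\ge0. \tag{1}
$$
Here $\psi^*$ is the convex conjugate, and $\Delta(x,y)=0$ exactly when $x\in\partial\psi(y)$.

### 2.2 THE ENCODER PROBLEM

An encoder $Q$ is a Markov kernel from $\mathbb R^n$ to $\mathcal Z$. Let $X\sim P_X$ and $Z\sim Q(\cdot|X)$, and let $Q_Z$ be the law of $Z$. For $p=2$, the objective in Theorem 2.1 of Patrini et al. (2019) is
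$$
\mathcal J(Q)=\big(\mathbb E|X-G(Z)|^2\big)^{1/2}+\gamma\,W_2(Q_Z,P_Z).
$$
Its infimum is $W$ when $\gamma\ge\operatorname{Lip}(G)$. We take any $\gamma\ge\operatorname{Lip}(G)+1$.

We measure what $Q$ forgets by the *recovery error*
$$
R_q(Q)=\inf_H\big(\mathbb E|X-H(Z)|^q\big)^{1/q},
$$
where $H:\mathcal Z\to\mathbb R^n$ ranges over Borel maps. In particular, $R_2(Q)^2=\mathbb E|X-\mathbb E[X|Z]|^2$.

Our decoders are
$$
G(z)=G_0(z)+\frac{\eta}{\sqrt N}\sum_{j=1}^N a_j\,\varphi\big(\langle w_j,z\rangle+b_j\big). \tag{2}
$$
The weights $a_j\in\mathbb R^n$, $w_j\in\mathbb R^{k'}$ and $b_j\in\mathbb R$ are independent standard Gaussians, and $\eta>0$ is fixed. The map $G_0:\mathbb R^{k'}\to\mathbb R^n$ is a fixed $C^2$ map with bounded first and second derivatives. It may be zero.

### 2.3 THEORETICAL CONTRIBUTIONS

Write $a\lesssim b$ for $a\le(\log N)^Cb$, and $a\approx b$ when $a\lesssim b\lesssim a$. Constants may depend on $n,k,q,\beta,\eta,G_0,\varphi$ and $P_Z$.

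**Theorem 2.1.** *Let $\varphi(t)=t_+$ and $1\le q<n/k$. With probability tending to one as $N\to\infty$, the following hold for all $P_X\in\mathcal P_\beta$ and all $\varepsilon\in[0,1]$.*

*(a) The objective $\mathcal J$ has a unique minimizer $Q^*$, up to $P_X$-null sets. It is deterministic, and*
$$
R_q(Q^*)\approx N^{-k/(2n)}.
$$

*(b) For approximate minimizers,*
$$
\sup\{R_1(Q):\mathcal J(Q)\le W+\varepsilon\}\approx N^{-k/(2n)}+\varepsilon^{k/(3n+k)}.
$$

*Suppose instead that $\varphi$ is nonconstant and $C^2$, with bounded first and second derivatives.*

*(c) For every $\pi>0$ there is $c>0$ such that, for all large $N$, with probability at least $1-\pi$, every minimizer $Q$ for every $P_X\in\mathcal P_\beta$ has $R_1(Q)\ge c$.*

When $n>2k$, part (a) gives the mean squared error $N^{-k/n}$ up to logarithms. The upper bound in (b) applies in particular to neural encoders.

The decoder is not becoming space-filling. The random part of $DG$ is a centred empirical process indexed by half-spaces, with a square-integrable envelope. Hence $\operatorname{Lip}(G)$ is bounded in probability (van der Vaart and Wellner, 1996, Theorem 2.14.1). The $t$-neighbourhood of a Lipschitz image of a $k$-cube has volume $O(t^{n-k})$, so the reconstruction error $W$ stays bounded away from zero in probability. The code thus stores information that $G$ does not reconstruct. The recovery map in our proof of (a) needs the code only to precision about $1/N$.

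Theorem 2.1 is proved in Appendices A, B and C, in three steps.

i.) At scales $\ell$ down to about $1/N$, a random ReLU decoder is within about $\ell^{3/2}$ of its tangent map. We cover its graph by plates of these dimensions and show that an affine subspace of codimension $k$ meets only polylogarithmically many of them.

ii.) Along any surface with these two properties, the gradient of any Lipschitz convex function has average oscillation $\lesssim\ell^{k/(2n)}$ at scale $\ell$. Applied to $\psi$, this gives the upper bounds.

iii.) The same estimate controls the second derivatives of $\psi\circ G$. The area formula then gives matching lower bounds.

A heuristic explains the exponent. A latent cube of side $\ell$ is decoded into a plate with $k$ sides of length $\ell$ and $n-k$ sides of length $\ell^{3/2}$. The inputs encoded there should fill a box of the dual shape, with $k$ sides $R\ell^{1/2}$ and $n-k$ sides $R$. Equating its volume with $\ell^k$ gives $R=\ell^{k/(2n)}$. The difficulty is that volume alone does not exclude long, thin sets of inputs. Step ii.) controls them by induction on dimension.

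## 3 CONVEX FUNCTIONS ALONG ROUGH SURFACES

This section is deterministic. Fix $0<\alpha<1$, a dyadic number $\delta\le1$, and $U=[0,1]^k$. A *cube* is a closed dyadic subcube $B\subset U$ with side $\ell_B\ge\delta$ and centre $z_B$. Let $f:U\to\mathbb R^n$ be differentiable at all centres, and put $J_B=Df(z_B)$.

Let $\mathbb B$ be the closed unit ball of $\mathbb R^k\times\mathbb R^n$. The *plate* over $B$ is the ellipsoid
$$
E_B=(z_B,f(z_B))+A_B\mathbb B,\qquad
A_B(\zeta,\xi)=8k\big(\ell_B\zeta,\ \ell_BJ_B\zeta+\ell_B^{1+\alpha}\xi\big).
$$
Its dilation by $t$ about its centre is written $tE_B$. Put $d_\delta(z,z')=\max(|z-z'|_\infty,\delta)$ and let $\Lambda\ge2+\log(1/\delta)$. We make two assumptions.

**(H1)** We have $\|J_U\|\le1$. For all cubes $B,B'$ and all $z\in U$,
$$
\|J_B-J_{B'}\|\le\tfrac14d_\delta(z_B,z_{B'})^\alpha,\qquad
|f(z)-f(z_B)-J_B(z-z_B)|\le\tfrac14d_\delta(z,z_B)^{1+\alpha}.
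$$

**(H2)** For each side $\ell$, every affine subspace of codimension $k$ in $\mathbb R^{k+n}$ meets at most $\Lambda$ plates $E_B$ with $\ell_B=\ell$.

For a finite convex function $\Psi$ on $\mathbb R^{k+n}$, define
$$
K_B=\operatorname{conv}\big(A_B^\top\partial\Psi(E_B)\big),\qquad
h(B)=\operatorname{diam}K_B,\qquad
\Omega(B)=\frac{h(B)}{8k\,\ell_B^{1+\alpha}}.
$$
Let $X_B$ be the projection of $\partial\Psi(E_B)$ onto $\mathbb R^n$, and put $\omega(B)=\operatorname{diam}X_B$. The formula for $A_B$ gives $\omega(B)\le\Omega(B)$. When $\Psi(z,y)=\psi(y)$, it also gives
$$
|J_B^\top(x-x')|\le\ell_B^\alpha\,\Omega(B)\qquad(x,x'\in X_B). \tag{3}
$$
In that case $X_B$ contains $\partial\psi(f(B))$, by (H1).

**Theorem 3.1.** *Assume (H1) and (H2), and let $1\le q<n/k$. Let $\Psi(z,y)=\psi(y)$, where $\psi$ is any convex $1$-Lipschitz function on $\mathbb R^n$. For every dyadic $\ell\in[\delta,1]$, the averages over cubes of side $\ell$ satisfy*
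$$
\big(\operatorname{avg}\omega^q\big)^{1/q}+\operatorname{avg}\Omega\le\Lambda^C\,\ell^{(1-\alpha)k/n},\qquad C=C(n,k,\alpha,q).
$$

## 4 RELATED WORK

Tolstikhin et al. (2018) and Patrini et al. (2019) determine the value of the encoder problem. Chu et al. (2017) observed experimentally that networks trained for cycle consistency hide information in small perturbations. In our setting the decoder is fixed and does not reconstruct the additional information.

McCann and Pass (2020) study transport between unequal dimensions for $C^2$ costs. Our Lemma C.1 is a local version of their Jacobian formula, and Theorem 2.1(c) is a short consequence of it. A ReLU decoder is piecewise smooth, so the formula applies on each piece. It gives no rate until the Hessian of the unknown potential is controlled uniformly in the width. Theorem 3.1 supplies this control.

The nondifferentiability set of a convex function is covered by countably many difference-of-convex hypersurfaces (Zajíček, 1979; see also Alberti, 1994). This leads to the characterization of measures from which every optimal plan is a map (Gigli, 2011). Beiglböck et al. (2025) verify the criterion for occupation measures of Wiener processes. These results are qualitative, and a piecewise smooth surface does not meet the criterion.

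Carlier et al. (2024), refining Alberti et al. (1992), cover the set where a convex gradient oscillates by at least $s$ at scale $\ell$ with $O(s^{-1}\ell^{1-n})$ balls of radius $O(\ell)$. Their bound is sharp in the ambient space. It gives no information along a $k$-dimensional surface, which is covered entirely by $O(\ell^{-k})$ such balls. We know of no earlier sharp oscillation exponent along rough surfaces.

Several ingredients of our proof are classical. Comparing a convex set with the volume of its subgradient image is standard in Monge–Ampère theory (Caffarelli, 1992). Absorbing degenerate cases into lower-dimensional estimates is similar in spirit to the systems of inequalities of Eskin et al. (1998). Appendix B adapts the moment method based on local nondeterminism (Berman, 1973; Pitt, 1978) to finite networks. The dependence of a wide network's regularity on its activation goes back to Neal (1996).

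## 5 CONCLUSION

A low latent dimension, exact prior matching and a bounded decoder Lipschitz constant do not force an optimal Wasserstein encoder to forget a fixed part of its input. For wide random ReLU decoders, near-optimality forces almost complete retention, at the rates in Theorem 2.1.

The result concerns the population objective with quadratic cost in fixed dimensions. We have not optimized the logarithmic factors. Whether trained ReLU decoders satisfy (H1) and (H2) remains open.

## References

Alberti, G. (1994). On the structure of singular sets of convex functions. *Calc. Var. PDE*, 2.

Alberti, G., Ambrosio, L., and Cannarsa, P. (1992). On the singularities of convex functions. *Manuscripta Math.*, 76.

Beiglböck, M., Pammer, G., and Schrott, S. (2025). A Brenier theorem on $(P_2(\dots P_2(H)\dots),W_2)$ and applications to adapted transport. arXiv:2509.03506.

Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.*, 23.

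Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44.

Caffarelli, L. A. (1992). The regularity of mappings with a convex potential. *J. Amer. Math. Soc.*, 5.

Carlier, G., Delalande, A., and Mérigot, Q. (2024). Quantitative stability of the pushforward operation by an optimal transport map. arXiv:2401.01088.

Chu, C., Zhmoginov, A., and Sandler, M. (2017). CycleGAN, a master of steganography. arXiv:1712.02950.

Eskin, A., Margulis, G., and Mozes, S. (1998). Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture. *Ann. of Math.*, 147.

Gigli, N. (2011). On the inverse implication of Brenier–McCann theorems and the structure of $(P_2(M),W_2)$. *Methods Appl. Anal.*, 18.

McCann, R. J. and Pass, B. (2020). Optimal transportation between unequal dimensions. *Arch. Ration. Mech. Anal.*, 238.

Neal, R. M. (1996). *Bayesian Learning for Neural Networks*. Springer.

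Patrini, G., van den Berg, R., Forré, P., Carioni, M., Bhargav, S., Welling, M., Genewein, T., and Nielsen, F. (2019). Sinkhorn AutoEncoders. *UAI*. arXiv:1810.01118.

Pitt, L. D. (1978). Local times for Gaussian vector fields. *Indiana Univ. Math. J.*, 27.

Tolstikhin, I., Bousquet, O., Gelly, S., and Schölkopf, B. (2018). Wasserstein auto-encoders. *ICLR*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Zajíček, L. (1979). On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.*, 29.

## A PROOF OF THE OSCILLATION ESTIMATE

In this appendix, $\lesssim$ hides a factor $\Lambda^C$. The *rank* of a convex function $\Psi$ is the dimension of the affine hull of all its subgradients. By *$B$-coordinates* we mean the coordinates $p$ given by $p\mapsto(z_B,f(z_B))+A_Bp$. In these coordinates $E_B=\mathbb B$ and $K_B=\operatorname{conv}\partial\Psi(\mathbb B)$.

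A cube $B'\subset B$ with $\ell_{B'}=\rho\ell_B$ is a *$\rho$-descendant* of $B$. We write $\operatorname{avg}_{B,\rho}$ for the average over these descendants. For such a pair,
$$
A_B^{-1}A_{B'}=
\begin{pmatrix}I&0\\ \ell_B^{-\alpha}(J_{B'}-J_B)&I\end{pmatrix}
\begin{pmatrix}\rho I_k&0\\0&\rho^{1+\alpha}I_n\end{pmatrix}. \tag{4}
$$
By (H1), the first factor has norm at most $5/4$, and the graph of $f$ over $B$ lies in $\frac18E_B$. Consequently,
$$
tE_{B'}\subset\tfrac34E_B\ \text{ if }t\rho\le\tfrac12,\qquad
\omega(B')\le\omega(B),\qquad \Omega(B')\le2\rho^{-1}\Omega(B). \tag{5}
$$

**Lemma A.1 (counting).** *Let $t\ge1$ and $t\rho\le1/2$. An affine subspace $F$ of codimension $r$ meets $tE_B$ for at most $C\Lambda t^k\rho^{-(k-r)_+}$ of the $\rho$-descendants $B$ of a cube $B_0$.*

*Proof.* Let $\tilde\rho\le1$ be the smallest dyadic number that is at least $2t\rho$. Replace each $B$ by the $\tilde\rho$-descendant $\tilde B$ of $B_0$ containing it. At most $(4t)^k$ cubes have the same replacement, and $tE_B\subset\frac34E_{\tilde B}$. For $r\ge k$, enlarge $F$ to codimension $k$ and apply (H2).

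Let $r<k$ and $p\in F\cap\frac34E_{\tilde B}$. The vectors $\zeta$ for which $(\zeta,J_{\tilde B}\zeta)$ is parallel to $F$ contain a subspace of dimension $k-r$. By the Cauchy–Binet formula, its projection onto some set $I$ of $k-r$ coordinates is invertible, with inverse of norm at most $C$.

For a small constant $c$, we can therefore move $p$ by such a vector, with $|\zeta|\le\ell_{\tilde B}$, until its coordinates $z_I$ equal some $g\in c\ell_{\tilde B}\mathbb Z^I$. The new point lies in $F\cap E_{\tilde B}\subset E_{B_0}$. Thus there are at most $C\tilde\rho^{-(k-r)}$ possible pairs $(I,g)$. Each resulting subspace $F\cap\{z_I=g\}$ has codimension $k$, because $z_I$ maps $F$ onto $\mathbb R^I$. Apply (H2) to each. ∎

**Lemma A.2 (lowering the rank).** *Suppose that $K_B$ lies within distance $\theta h(B)$ of an affine subspace of dimension $r'$. Then there is a convex $\Psi'$ of rank at most $r'$ whose quantities $\omega',\Omega'$ satisfy $\Omega'(B)\le\Omega(B)$ and the following. If $B'$ is a $\rho$-descendant of $B$, with $\rho\le1/4$ and dyadic grandparent $B''$, then*
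$$
\omega(B')\le\omega'(B'')+e,\qquad \Omega(B')\le16\,\Omega'(B'')+e,\qquad e=4\theta\rho^{-2}\Omega(B).
$$

*Proof.* Work in $B$-coordinates. Write the subspace as $s_0+V$, let $\Pi$ be the orthogonal projection onto $V$, and set
$$
\Psi'(p)=\Psi(\Pi p)+\langle s_0,p-\Pi p\rangle.
$$
Then $\partial\Psi'(p)=\Pi\,\partial\Psi(\Pi p)+(I-\Pi)s_0$, which gives the bounds on the rank and on $\Omega'(B)$. Integration from $\Pi p$ to $p$ gives $|\Psi-\Psi'|\le\theta h(B)$ on $E_B$.

Now use $B'$-coordinates, and note that $2E_{B'}\subset E_{B''}\subset E_B$. For $p\in\mathbb B$, a unit vector $u$, $s\in\partial\Psi(p)$ and $s'\in\partial\Psi'(p+u)$,
$$
\langle s,u\rangle\le\Psi(p+u)-\Psi(p)\le\langle s',u\rangle+2\theta h(B).
$$
So each directional width of $K_{B'}$ exceeds that of $A_{B'}^\top\partial\Psi'(E_{B''})$ by at most $4\theta h(B)$. The directions $u=(0,\xi)$ give the inequality for $\omega$. Using all directions and $\|A_{B''}^{-1}A_{B'}\|\le1$ gives the one for $\Omega$. ∎

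If $\Psi$ has rank $r$, call $B$ *$\theta$-fat* when $K_B$ contains an $r$-dimensional ball of radius $\theta h(B)$.

**Lemma A.3 (fat cubes).** *Let $\Psi$ have rank $r\ge1$, let $\Omega(B_0)=1$, and let $0<\theta\le1$. Then*
$$
\operatorname{avg}_{B_0,\rho}\big(\mathbf 1_{\theta\text{-fat}}\,\Omega^r\big)\le C\Lambda\theta^{-C}\rho^{(1-\alpha)\min(r,k)}.
$$

*Proof.* Put $t=2/\theta$. If $t\rho>1/2$, the claim follows from (5), so assume $t\rho\le1/2$.

Let $B$ be a fat $\rho$-descendant with $h=h(B)>0$. In $B$-coordinates, subtract a supporting affine function at the origin. Then $\Psi(0)=0$ and $0\in K_B$. All subgradients lie in an $r$-dimensional linear space $V$, and $\Psi$ is constant along $V^\perp$.

For $p\in\mathbb B$ and $s\in\partial\Psi(p)$, we have $\Psi^*(s)\le\langle s,p\rangle\le h$. By convexity, $\Psi^*\le h$ on $K_B$. If $s_0$ is the centre of the inscribed ball, it follows that
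$$
\Psi(p)\ge\langle s_0,p\rangle+\theta h|p|-h\qquad(p\in V).
$$
For $s\in V$ with $|s-s_0|\le\theta h/2$, the function $\Psi-\langle s,\cdot\rangle$ therefore attains its minimum in $t\mathbb B$. In the original coordinates, this shows that $A_B^\top\partial\Psi(tE_B)$ contains an $r$-dimensional ball of radius $\theta h/2$.

Put $Y_B=A_{B_0}^\top\partial\Psi(tE_B)$, a subset of $K_{B_0}$. By (4), the map $(A_{B_0}^{-1}A_B)^\top$ multiplies $r$-volumes by at most $C\rho^{r+\alpha(r-k)_+}$. Since $h=h(B_0)\rho^{1+\alpha}\Omega(B)$, we get
$$
\operatorname{vol}_r(Y_B)\ge c\,\theta^rh(B_0)^r\,\Omega(B)^r\rho^{\alpha\min(r,k)}.
$$

For $\operatorname{vol}_r$-almost every $s\in K_{B_0}$, the conjugate of $\Psi$ in $B_0$-coordinates is differentiable at $s$ within the affine hull of its domain. The set $\{p:s\in\partial\Psi(p)\}$ is then an affine subspace of codimension $r$. By Lemma A.1, such an $s$ belongs to at most $C\Lambda t^k\rho^{-(k-r)_+}$ of the sets $Y_B$.

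Sum the volume bounds, use $\operatorname{vol}_r(K_{B_0})\le Ch(B_0)^r$, and multiply by $\rho^k$. The resulting exponent is $k-(k-r)_+-\alpha\min(r,k)=(1-\alpha)\min(r,k)$. ∎

**Proposition A.4.** *Let $q\ge1$, $0\le\sigma<1-\alpha$ and $r\sigma\le(1-\alpha)qk$. Every convex $\Psi$ of rank at most $r$ satisfies*
$$
\operatorname{avg}_{B_0,\rho}\big(\omega^{q-1}\Omega\big)\lesssim\rho^\sigma\,\Omega(B_0)^q.
$$
*The hidden exponent depends only on $n,k,\alpha,q,r,\sigma$.*

*Proof.* We first treat $q=1$ for all ranks, and then $q>1$. In both cases we use induction on $r$. A function of rank zero is affine, and the claim is trivial.

We may assume that the rank is exactly $r\ge1$ and that $\Omega(B_0)=1$. Put $\mathcal V=\omega^{q-1}\Omega$. Choose $\sigma'\in(\sigma,1-\alpha)$ with $(r-1)\sigma'\le(1-\alpha)qk$. We divide the cubes into three classes, choosing thresholds $\theta_1,\theta_2\le1$ as we go.

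*Flat cubes.* This class is used only when $q>1$. It consists of the cubes with $\omega(B)\le\theta_1\Omega(B)$. For these, $K_B$ is within $\theta_1h(B)$ of a translate of $\mathbb R^k\times\{0\}$. Use Lemma A.2, the monotonicity of $\omega$, and the already proved case $(q,r,\sigma)=(1,k,\sigma')$. They give, for dyadic $\rho_1\le1/4$,
$$
\operatorname{avg}_{B,\rho_1}\mathcal V\le\big(\Lambda^C\rho_1^{\sigma'}+4\theta_1\rho_1^{-2}\big)\mathcal V(B).
$$
Choose $\rho_1\gtrsim1$ and then $\theta_1\gtrsim1$ so that the bracket is at most $\frac12\rho_1^\sigma$.

*Thin cubes.* These are the cubes that are neither flat nor $\theta_2$-fat. They satisfy $\Omega(B)^q\lesssim\mathcal V(B)$. By John's ellipsoid theorem, $K_B$ is within $r\theta_2h(B)$ of an affine subspace of dimension $r-1$.

Apply Lemma A.2. All quantities in its two displayed inequalities are at most $C\rho^{-2}\Omega(B)$. The function $(a,b)\mapsto a^{q-1}b$ is homogeneous of degree $q$ and Hölder continuous on bounded sets. Hence, for some $c=c(q)>0$ and every $\rho_2$-descendant $B'$ with $\rho_2\le1/4$,
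$$
\mathcal V(B')\le16\,\mathcal V'(B'')+C\theta_2^c\rho_2^{-2q}\Omega(B)^q.
$$
The induction hypothesis for $\Psi'$ now gives
$$
\operatorname{avg}_{B,\rho_2}\mathcal V\le\Lambda^C\big(\rho_2^{\sigma'}+\theta_2^c\rho_2^{-2q}\big)\mathcal V(B),
$$
with $C$ independent of $\rho_2$ and $\theta_2$. Choose a dyadic $\rho_2\gtrsim1$ and then $\theta_2\gtrsim1$ so that the coefficient is at most $\frac12\rho_2^\sigma$.

*Fat cubes.* The remaining cubes are $\theta_2$-fat. We claim that at every scale $\rho'$,
$$
\operatorname{avg}_{B_0,\rho'}(\mathbf 1_{\rm fat}\mathcal V)\lesssim(\rho')^\sigma. \tag{6}
$$
If $r\le q$, then $\mathcal V\le\Omega^r$, because $\omega\le\min(1,\Omega)$. Lemma A.3 gives an exponent of at least $1-\alpha$. If $r>q$, then $\mathcal V\le\Omega^q$. Hölder's inequality and Lemma A.3 give the exponent $(1-\alpha)q\min(r,k)/r\ge\sigma$. This proves (6).

*Summation.* Build a finite tree with root $B_0$. The successors of a flat, thin or fat cube are its $\rho_1$-, $\rho_2$- or $\frac12$-descendants, respectively. Stop when the successors would have side less than $\rho\ell_{B_0}$. Give $B$ the weight $(\ell_B/\ell_{B_0})^{k-\sigma}\mathcal V(B)$.

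The successors of a flat or thin cube have at most half its weight in total. By (5), those of a fat cube have at most eight times its weight. By (6), the total weight of all fat cubes is $\lesssim1$, since there are at most $C\Lambda$ scales. The total weight $\Sigma$ of the tree thus satisfies $\Sigma\le1+\Sigma/2+\Lambda^C$, so $\Sigma\lesssim1$.

The leaves partition $B_0$, and their relative sides lie between $\rho$ and $\Lambda^C\rho$. Applying (5) within each leaf proves the proposition. ∎

*Proof of Theorem 3.1.* The function $\Psi(z,y)=\psi(y)$ has rank at most $n$, and $\Omega(U)\le3$. Apply Proposition A.4 with $r=n$ and $\sigma=(1-\alpha)qk/n$, and use $\omega^q\le\omega^{q-1}\Omega$. The case $q=1$ bounds $\operatorname{avg}\Omega$. ∎

## B GEOMETRY OF RANDOM DECODERS

Put $L=\log N$, and let $\lesssim$ again hide powers of $L$. We assume throughout that $N$ is large. An event has *overwhelming probability* if it fails with probability $O(N^{-A})$ for every $A$. All such bounds below are uniform, so we may intersect polynomially many of these events.

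We use charts $\Phi:U\to\mathcal Z$. On $\mathbb R^k$, they are the translations by integer vectors of norm at most $L$. On $\mathbb S^k$, they parametrize the radial projections of the facets of $[-1,1]^{k+1}$. There are $\lesssim1$ charts. They overlap in null sets and cover all but $N^{-10}$ of the prior mass. They are uniformly bi-Lipschitz, have uniformly bounded first and second derivatives, and satisfy $|\Phi|\le2L$. The prior has density at most $C$ in each chart.

For a given chart, put
$$
f=L^{-3}\,G\circ\Phi,\qquad g_j(z)=\langle w_j,\Phi(z)\rangle+b_j,\qquad\alpha=\tfrac12.
$$
Let $\delta$ be the smallest dyadic number that is at least $L^{3k'+12}/N$. Unless stated otherwise, the activation is ReLU. Almost surely no $g_j$ vanishes at a centre, and $f$ is $C^2$ on an open set of full measure.

**Lemma B.1.** *With overwhelming probability, (H1) holds, $|f|\le C\sqrt N$, and:*

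*(i) $\|Df-J_B\|\lesssim\ell_B^{1/2}$ almost everywhere on each cube $B$;*

*(ii) along each axis-parallel segment in a cube of side $\delta$, the derivative of $f$ has total variation $\lesssim\delta^{1/2}$.*

*Proof.* With overwhelming probability, all $|a_j|,|w_j|,|b_j|$ are at most $L$. Then $|f|$ and $\operatorname{Lip}(f)$ are at most $C\sqrt N$.

Say that neuron $j$ *crosses* a set if $g_j$ vanishes somewhere on it. Since $b_j$ has bounded density, the probability of crossing $B$ is at most $C\ell_B$. By the binomial tail bound, with overwhelming probability every cube $B$ is crossed by at most $LN\ell_B$ neurons.

Condition on inner weights $(w,b)$ with these properties, and let $d=d_\delta(z_B,z_{B'})$. Each entry of $L^3(J_B-J_{B'})$ is Gaussian with mean $O(d)$. At most $CLNd$ neurons cross the segment between the centres, and their output weights enter with coefficients $O(L/\sqrt N)$. The others enter with coefficients $O(Ld/\sqrt N)$. The variance is thus $O(L^3d)$, and the entry is $O(L^{5/2}d^{1/2})$ with overwhelming probability.

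For the Taylor remainder in (H1), the mean and all coefficients gain a factor $d$. Apply the resulting bound on a grid of mesh $N^{-3}$, and extend it to $U$ by the Lipschitz bound. Also $L^3\|J_U\|=O(L^2)$ with overwhelming probability. This proves (H1).

On a cube of side $\delta$, a crossing neuron contributes $\lesssim N^{-1/2}$ to the quantities in (i) and (ii). For (ii), this holds because $(g_j)_+$ has slope $O(L)$ and second derivative at least $-CL$ along the segment. Every other neuron contributes $\lesssim\delta N^{-1/2}$, and $G_0$ contributes $O(\delta)$. The total is $\lesssim\delta\sqrt N\lesssim\delta^{1/2}$. For larger cubes, (i) then follows from (H1). ∎

Put $m=\lceil L\rceil$. We call $(f(z),Df(z))$ the *jet* at $z$.

**Lemma B.2 (local nondeterminism).** *With overwhelming probability, $(w,b)$ has the following property. Let $d\in[\delta,1]$ be dyadic and let $z$ be a centre. Take at most $m$ centres $z_i$ with $|z_i-z|_\infty\ge d$. Given $(w,b)$ and the jets at the $z_i$, the vector $f(z)$ has density $\lesssim d^{-3n/2}$.*

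*Proof.* Put $v_i=\Phi(z_i)-\Phi(z)$, so that $|v_i|\ge cd$. A union bound for a random direction gives a unit vector $u$ with $|\langle u,v_i\rangle|\ge c|v_i|/L$ for every $i$.

Let $\kappa=L^{-3}$, and let $w^0$ be a point of $\kappa\mathbb Z^{k'}$ nearest to $u/L$. Put $s_j=g_j(z)/d$ and
$$
\mathcal I=\{j:|w_j-w^0|_\infty\le\kappa,\ |s_j|\le\kappa\}.
$$
For $j\in\mathcal I$ we have $|g_j(z_i)-\langle u,v_i\rangle/L|\le C\kappa|v_i|$. So at each $z_i$, all $g_j$ with $j\in\mathcal I$ have the same nonzero sign.

For fixed $(z,d,w^0)$, consider the independent vectors
$$
y_j=\mathbf 1_{j\in\mathcal I}\,\big(w_j,\ s_j,\ (s_j)_+\big),\qquad |y_j|\le1.
$$
On the box defining $\mathcal I$, we have $|\langle w_j,\Phi(z)\rangle|\le C$, so the density of $(w_j,s_j)$ is at least $cd$. The constant function, the coordinates of $w$, and the functions $s$ and $s_+$ are linearly independent on $[-1,1]^{k'+1}$. Rescaling the box therefore gives
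$$
\sum_j\mathbb E\,y_jy_j^\top\succeq\mu I,\qquad \mu=c\kappa^{k'+3}Nd\ge L^2.
$$
Under these conditions, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives $\sum_jy_jy_j^\top\succeq\frac\mu2I$ except with probability $(k'+2)e^{-\mu/8}$. There are only polynomially many triples $(z,d,w^0)$, so this holds for all of them with overwhelming probability.

On this event there is a vector $\lambda$, supported on $\mathcal I$, with $\sum_j\lambda_jy_j=(0,0,1)$ and $|\lambda|^2\le2/\mu$. The first two components say that $\sum_j\lambda_jg_j$ vanishes identically. By the sign property, $\sum_j\lambda_j(g_j)_+$ vanishes near each $z_i$. It equals $d$ at $z$.

The vector $\bar a=\sum_j\lambda_ja_j/|\lambda|$ is standard Gaussian and is independent of the residuals $a_j-\lambda_j\bar a/|\lambda|$. The jets at the $z_i$ depend only on these residuals. The coefficient of $\bar a$ in $f(z)$ is $\eta L^{-3}N^{-1/2}d/|\lambda|\gtrsim d^{3/2}$. This proves the density bound. ∎

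**Proposition B.3.** *With overwhelming probability, (H2) holds with $\Lambda=L^C$.*

*Proof.* Condition on $(w,b)$ as in Lemma B.2. Fix a side $\ell$ and an affine subspace $F$ of codimension $k$. Let $Y$ count the cubes of side $\ell$ for which $2E_B$ meets $F$.

Consider distinct cubes $B_1,\dots,B_m$ of this side, with centres $z_1,\dots,z_m$. For $i\ge2$, let $z_j$ be the first of the earlier centres nearest to $z_i$ in the maximum norm. Let $d\ge\ell$ be dyadic with $d\le|z_i-z_j|_\infty<2d$. Define the affine map
$$
\Theta(z,y)=\Big(\frac{z-z_j}{d},\ \frac{y-f(z_j)-Df(z_j)(z-z_j)}{d^{3/2}}\Big).
$$
Under (H1), $\Theta(z_i,f(z_i))$ has norm at most $C$, and $\Theta(2E_{B_i})$ has diameter at most $C\rho$, where $\rho=\ell/d$. So if (H1) holds and $2E_{B_i}$ meets $F$, then the event
$$
\mathcal A_i=\{\Theta(z_i,f(z_i))\in S\},\qquad S=\{p:|p|\le C,\ \operatorname{dist}(p,\Theta F)\le C\rho\},
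$$
occurs. The set $S$ is determined by $j$, $d$ and the earlier jets. The event $\mathcal A_i$ is determined by the first $i$ jets.

Given the earlier jets, Lemma B.2 bounds the probability of $\mathcal A_i$ by $L^C\operatorname{vol}_n(S_\zeta)$. Here $S_\zeta$ is the slice of $S$ at $\zeta=(z_i-z_j)/d\in\rho\mathbb Z^k$. Thicken each slice by the cube of side $\rho$ centred at its $\zeta$. The resulting sets have disjoint interiors and lie in a bounded part of the $C\rho$-neighbourhood of $\Theta F$, which has volume at most $C\rho^k$. Therefore
$$
\sum_{\zeta\in\rho\mathbb Z^k}\operatorname{vol}_n(S_\zeta)\le C.
$$
There are $O(L^2)$ choices of $(j,d)$. So the conditional probabilities of $\mathcal A_i$, summed over all choices of $B_i$, total at most $L^{C_1}$ for a constant $C_1$.

Summing successively over $B_m,\dots,B_2,B_1$ gives
$$
\mathbb E\big[\mathbf 1_{\rm(H1)}\,Y(Y-1)\cdots(Y-m+1)\big]\le N^kL^{C_1m}.
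$$
The probability that (H1) holds and $Y\ge m+L^{C_1+1}$ is thus at most $N^kL^{-m}$, which is smaller than any fixed power of $1/N$.

It remains to make this uniform in $F$. On the event of Lemma B.1, all plates lie in $N\mathbb B$, and $A_B\mathbb B\supset N^{-2}\mathbb B$. There is a deterministic family of $N^C$ subspaces of codimension $k$ such that every $F\cap N\mathbb B$ lies within $N^{-2}$ of one member. If $F$ meets $E_B$, that member meets $2E_B$. Take a union bound over this family and all sides $\ell$. ∎

We write $s_{\min}$ for the smallest singular value of an $n\times k$ matrix.

**Lemma B.4.** *(i) For ReLU, with probability tending to one, $P_Z$-almost every $z$ is the only preimage of $G(z)$ in $\mathcal Z$.*

*(ii) For a fixed chart and any activation in Theorem 2.1,*
$$
\lim_{s\downarrow0}\limsup_{N\to\infty}\ \mathbb E\operatorname{vol}_k\{z\in U:s_{\min}(D(G\circ\Phi)(z))\le s\}=0.
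$$

*Proof.* (i) By the uniform law of large numbers for half-spaces, with probability tending to one every $z\in\mathbb R^{k'}$ activates at least $k'$ neurons. Almost surely any $k'$ of the $w_j$ are linearly independent. The hidden layer is then injective.

Condition on such $(w,b)$ and fix $z$. On a compact subset of $\mathcal Z\setminus\{z\}$, the Gaussian vectors $G(z')-G(z)$ have uniformly bounded densities. Cover this set by $O(t^{-k})$ balls of radius $t$ centred in it. The probability that $\operatorname{Lip}(G)\le M$ and that the set contains a preimage of $G(z)$ is $O(M^nt^{n-k})$. Let $t\to0$, exhaust $\mathcal Z\setminus\{z\}$ by compact sets, and let $M\to\infty$. Fubini's theorem finishes the proof.

(ii) Fix $z$. The matrix $\mathbb E[\varphi'(g_1(z))^2w_1w_1^\top]$ is positive definite. By the central limit theorem, $D(G\circ\Phi)(z)$ converges in law to a nondegenerate Gaussian matrix, which has full rank almost surely. Integrate over $z$ and use bounded convergence. ∎

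## C PROOF OF THE MAIN THEOREM

In the ReLU case we work on the event that Lemma B.1 and Proposition B.3 hold in every chart, Lemma B.4(i) holds, and $\|G\|_{L^2(P_Z)}\le L$. The last condition has probability tending to one because $\mathbb E\|G\|^2_{L^2(P_Z)}\le C$. It implies $W\lesssim1$.

Fix one chart $\Phi_0$ of prior mass $\pi_0>0$, independently of $N$. By Lemma B.4(ii), we may also assume that in this chart
$$
s_{\min}(Df)\ge L^{-4}\quad\text{outside a subset of }U\text{ of measure }o(1). \tag{7}
$$
None of these events involves $P_X$.

In each chart, apply Theorem 3.1 to $f$ and $\bar\psi(y)=L^{-3}\psi(L^3y)$. Note that $\partial\bar\psi(f(z))=\partial\psi(G(\Phi(z)))$. With $\nu=k/(2n)$, we obtain at every side $\ell$
$$
\big(\operatorname{avg}\omega^q\big)^{1/q}+\operatorname{avg}\Omega\lesssim\ell^\nu. \tag{8}
$$
We call the sets $\Phi(B)$ *cells*, and choose a point $x_B\in X_B$ for each.

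### C.1 THE MINIMIZER

Let $\mathcal J(Q)\le W+\varepsilon$. Extend $(X,Z)$ by a variable $Z'\sim P_Z$ that is optimally coupled to $Z$. Since $\gamma\ge\operatorname{Lip}(G)+1$,
$$
W\le\|X-G(Z')\|_{L^2}\le\mathcal J(Q)-\|Z-Z'\|_{L^2}.
$$
Together with (1), this gives
$$
\|Z-Z'\|_{L^2}\le\varepsilon,\qquad \mathbb E\Delta(X,G(Z'))\le\varepsilon(W+1). \tag{9}
$$
For any activation, every minimizer therefore satisfies $Z\sim P_Z$, $G(Z)=T(X)$ and $X\in\partial\psi(G(Z))$.

For ReLU, Lemma B.4(i) forces $Z=G^{-1}(T(X))$, where $G^{-1}$ is the Borel inverse of $G$ restricted to a set of full prior measure. Conversely, this map sends $P_X$ to $P_Z$ and attains $W$. This proves existence, uniqueness and determinism of $Q^*$.

### C.2 UPPER BOUNDS

Let $H_\ell$ equal $x_B$ on each cell of side $\ell$, and zero outside the charts. If $Z=Q^*(X)$ lies in $\Phi(B)$, then $|X-H_\ell(Z)|\le\omega(B)$ almost surely. Taking $\ell=\delta$ in (8) gives $R_q(Q^*)\lesssim N^{-\nu}$.

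Now let $Q$ and $Z'$ be as in (9). Suppose that $Z'\in\Phi(B)$, and put $y=G(Z')$. For a unit vector $u$, every $x'\in\partial\psi(y+\ell^{3/2}u)$ belongs to $X_B$, because the graph over $B$ lies in $\frac18E_B$. Convexity gives
$$
\ell^{3/2}\langle X,u\rangle\le\psi(y+\ell^{3/2}u)-\psi(y)+\Delta(X,y)\le\ell^{3/2}\langle x',u\rangle+\Delta(X,y).
$$
Hence $|X-x_B|\le\omega(B)+\ell^{-3/2}\Delta(X,y)$, and
$$
\mathbb E|X-H_\ell(Z')|\lesssim\ell^\nu+\varepsilon\ell^{-3/2}.
$$

If $H_\ell(Z)\ne H_\ell(Z')$, then $|Z-Z'|>\ell^{3/2}$, or $Z'$ is within $\ell^{3/2}$ of the boundary of its cell, or $Z'$ is outside the charts. These events have total probability $\lesssim\varepsilon^2\ell^{-3}+\ell^{1/2}$. Since $|H_\ell|\le1$ and $\nu<1/2$,
$$
R_1(Q)\lesssim\ell^\nu+\varepsilon\ell^{-3/2}+\varepsilon^2\ell^{-3}.
$$
Choose the smallest dyadic $\ell\in[\delta,1]$ with $\ell^{3/2+\nu}\ge\varepsilon$. As $\nu/(3/2+\nu)=k/(3n+k)$, this proves the upper bound in (b).

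### C.3 LOWER BOUNDS FOR MINIMIZERS

We use the following observation. Suppose that $Z\sim P_Z$ and $P_Z(\Phi_0(S))\ge\pi_0/2$. Suppose also that, for a given $H$ and every $t>0$, on the event $\{Z\in\Phi_0(S),\,|X-H(Z)|\le t\}$ the input $X$ lies in a set of volume at most $At^{n-k}$. Choosing $t$ with $\beta At^{n-k}=\pi_0/4$ gives
$$
\mathbb E|X-H(Z)|\ge cA^{-1/(n-k)}. \tag{10}
$$

For the moment, let $f$ be any Lipschitz map that is $C^2$ on an open subset of $U$ of full measure. Let $\bar\psi$ be convex and $1$-Lipschitz, and put $u=\bar\psi\circ f$. On that open set $u$ is locally semiconvex. By Alexandrov's theorem, at almost every point $u$ has a second-order expansion and $\nabla u$ is differentiable relative to its domain.

At such a point $z$, and for $x\in\partial\bar\psi(f(z))$, the function $u-\langle x,f\rangle$ has a minimum. Therefore
$$
Df(z)^\top x=\nabla u(z),\qquad M(z,x):=D^2u(z)-\langle x,D^2f(z)\rangle\succeq0. \tag{11}
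$$
Let $\tau(z)$ be the supremum of $\|M(z,x)\|$ over these $x$.

**Lemma C.1.** *Let $S$ be a Borel set of such points on which $\tau\le\tau_0$ and $s_{\min}(Df)\ge s>0$. For every Borel $H:S\to\mathbb R^n$,*
$$
\operatorname{vol}_n\bigcup_{z\in S}\{x\in\partial\bar\psi(f(z)):|x-H(z)|\le t\}\le C(\tau_0/s)^kt^{n-k}.
$$

*Proof.* Partition $S$ into countably many Borel pieces on which $\nabla u$ is Lipschitz. Refine them so that each is relatively compact in an open set carrying a $C^1$ orthonormal frame $O(z)\in\mathbb R^{n\times(n-k)}$ of $\ker Df(z)^\top$. Define
$$
\Xi(z,\lambda)=Df(Df^\top Df)^{-1}\nabla u+O\lambda.
$$
By (11), the set in the statement is contained in the image under $\Xi$ of
$$
\{(z,\lambda):z\in S,\ \Xi(z,\lambda)\in\partial\bar\psi(f(z)),\ |\lambda-O(z)^\top H(z)|\le t\}.
$$
This parameter set has volume at most $Ct^{n-k}$.

Differentiating $Df^\top\Xi=\nabla u$ gives $Df^\top\partial_z\Xi=M(z,\Xi)$ almost everywhere. Also $\partial_\lambda\Xi=O$. Hence, on the parameter set,
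$$
|\det D\Xi|=\frac{\det M(z,\Xi)}{\sqrt{\det(Df^\top Df)}}\le(\tau_0/s)^k.
$$
Apply the area formula on each piece and sum. ∎

We next bound $\tau$. Suppose that $|x-x_0|\le\omega_0$ for all $x\in\partial\bar\psi(f(B))$, and put $v=u-\langle x_0,f\rangle$. On $B$, the function $v$ is the maximum of $\langle x-x_0,f\rangle-\bar\psi^*(x)$ over these $x$. Along a segment $I\subset B$ on which $f'$ has bounded variation, it follows that $v''\ge-\omega_0|f''|$ as measures. Thus
$$
|v''|(I)\le2\operatorname*{ess\,sup}_I|v'|+2\omega_0|f''|(I).
$$
Since $M\succeq0$, its norm is at most its trace, so $\tau\le\sum_i(|\partial_{ii}v|+\omega_0|\partial_{ii}f|)$. Fubini's theorem gives
$$
\int_B\tau\le\sum_{i=1}^k\int\Big(2\operatorname*{ess\,sup}_I|v'|+3\omega_0|f''|(I)\Big)\,dI, \tag{12}
$$
where the $i$-th integral runs over the segments crossing $B$ in coordinate direction $i$.

*Proof of the lower bound in (a).* Use the chart $\Phi_0$ and cubes of side $\delta$, with $x_0=x_B$ and $\omega_0=\omega(B)$. By (3), (11) and Lemma B.1(i), we have $|\nabla v|\lesssim\delta^{1/2}\Omega(B)$ almost everywhere on $B$. Lemma B.1(ii), (12) and (8) now yield
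$$
\int_U\tau\lesssim\delta^{-1/2}\operatorname{avg}\Omega\lesssim\delta^{\nu-1/2}.
$$
By Markov's inequality and (7), Lemma C.1 applies on a set $S$ of measure $1-o(1)$, with $s=L^{-4}$ and $\tau_0\lesssim\delta^{\nu-1/2}$. So (10) holds for every $H$ with
$$
A\lesssim\delta^{k(\nu-1/2)}=\delta^{-\nu(n-k)}.
$$
We conclude that $R_q(Q^*)\ge R_1(Q^*)\gtrsim N^{-\nu}$. ∎

*Proof of (c).* Take $f=G\circ\Phi_0$ and $\bar\psi=\psi$. Apply (12) with $B=U$, $x_0=0$ and $\omega_0=1$. On a unit segment, $\sup|f'|\le\int(|f'|+|f''|)$, so
$$
\int_U\tau\le C\int_U\big(\|Df\|+\|D^2f\|\big).
$$
The summands in (2) are independent and centred, and $\varphi',\varphi''$ are bounded. The right side therefore has expectation bounded uniformly in $N$, and it does not involve $P_X$.

By Markov's inequality and Lemma B.4(ii), there are constants $\tau_0$ and $s$, depending on $\pi$, with the following property. For large $N$, with probability at least $1-\pi$, Lemma C.1 applies for every $P_X$ on a set $S$ with $P_Z(\Phi_0(S))\ge\pi_0/2$. Now apply (10). ∎

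### C.4 THE LOWER BOUND FOR APPROXIMATE MINIMIZERS

We return to ReLU. First, $W\gtrsim1$. Indeed, for dyadic $t\in[\delta,1]$, (H1) shows that the $t$-neighbourhood of $G(\Phi_0(U))$ has volume $\lesssim t^{n-k}$. For some $t\gtrsim1$ its $P_X$-mass is at most $\pi_0/2$, and then $W^2\ge t^2\pi_0/2$.

Define an encoder $Q_\ell$ as follows. Compute $Z=Q^*(X)$, and output a fresh sample $\tilde Z$ from the prior conditioned on the cell of side $\ell$ containing $Z$. Outside the charts, put $\tilde Z=Z$. Then $\tilde Z\sim P_Z$.

For $Z,\tilde Z\in\Phi(B)$ and $\tilde x\in\partial\psi(G(\tilde Z))$,
$$
\Delta(X,G(\tilde Z))\le\langle\tilde x-X,\ G(\tilde Z)-G(Z)\rangle\le L^3h(B).
$$
The second inequality is Cauchy–Schwarz in $B$-coordinates. By (1) and (8), there is a constant $C_2$ such that
$$
\mathcal J(Q_\ell)-W\le W^{-1}\,\mathbb E\Delta(X,G(\tilde Z))\le L^{C_2}\ell^{3/2+\nu}. \tag{13}
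$$

Given its cell, $\tilde Z$ is independent of $X$. In computing $R_1(Q_\ell)$, it therefore suffices to consider maps $H$ that are constant on cells.

Let $\ell\le L^{-C_3}$ with $C_3$ large. By (7) and Lemma B.1(i), a fraction $1-o(1)$ of the cubes of side $\ell$ in the chart $\Phi_0$ have $s_{\min}(J_B)\ge L^{-4}/2$. By (8) and Markov's inequality, a fraction $1-o(1)$ have $\Omega(B)\lesssim\ell^\nu$. Let $S$ be the union of the cubes with both properties.

For such a cube, (3) shows that the projection of $X_B$ onto the range of $J_B$ has diameter $\lesssim\ell^{1/2+\nu}$. The intersection of $X_B$ with any ball of radius $t$ thus has volume $\lesssim\ell^{k(1/2+\nu)}t^{n-k}$. Summing over at most $\ell^{-k}$ cubes, we may apply (10) with $A\lesssim\ell^{-\nu(n-k)}$. Hence
$$
R_1(Q_\ell)\gtrsim\ell^\nu. \tag{14}
$$

Given $\varepsilon>0$, take the largest dyadic $\ell\le L^{-C_3}$ with $L^{C_2}\ell^{3/2+\nu}\le\varepsilon$. If $\ell\ge\delta$, then (13) and (14) give an $\varepsilon$-minimizer with $R_1\gtrsim\varepsilon^{k/(3n+k)}$. Otherwise $\varepsilon^{k/(3n+k)}\lesssim N^{-\nu}$. For every $\varepsilon\ge0$, the encoder $Q^*$ is also admissible and has $R_1(Q^*)\gtrsim N^{-\nu}$. This proves the lower bound in (b) and completes the proof of Theorem 2.1. ∎
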